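# Vanilla Gradient Descent Learns Low-Degree Spherical Polynomials at the Minimax Rate Exactly When $\log n=O(\sqrt d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li (2026) proved that a two-layer ReLU network with an augmented feature learns a degree-$k$ polynomial on the sphere in $\mathbb R^d$ at the minimax rate $d^k/n$, provided that every gradient step is projected onto the leading eigenvectors of the neural tangent kernel matrix. We determine when the projection can be removed.

For the same wide network, we find the risk of optimally stopped vanilla gradient descent with its exact constant, for every joint growth of $n$ and $d$ with $n\gg d^{2k}$. This risk is of order $d^k/n$ if and only if $\log n=O(\sqrt d)$. Near the threshold it exceeds the minimax risk by the factor $1+c_k(\log n)^2/d$ with an explicit $c_k$. In fixed dimension the factor is of order $(\log n)^{1-1/d}$.

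For $k\ge2$, beyond the threshold and over a polynomial training horizon, the lower bound holds with the same constant at every width. For a cubic target in fixed dimension, no choice of width and initialization scale improves on it by more than a factor of two over that horizon.

## 1 Introduction

A wide neural network trained by gradient descent (GD) follows kernel GD with the Neural Tangent Kernel (NTK) (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). For uniform inputs on the sphere, this kernel is diagonal in the spherical harmonics, and GD fits the degrees in increasing order (Bietti and Mairal, 2019; Ghosh et al., 2022). Early stopping then gives minimax rates over balls of the Reproducing Kernel Hilbert Space (RKHS) (Raskutti et al., 2014). Polynomials of degree $k$ form a much smaller class, for which the benchmark is the parametric rate $d^k/n$.

Yang and Li (2026) attain this rate for all $n\gtrsim d^{2k}$ by Gradient Descent with Projection (GDP). Yang (2025) attains it by truncating the activation function. The projection requires the leading eigenvectors of an $n\times n$ matrix. It is motivated by the assertion, made without proof in Yang and Li (2026, Section 4.6), that the rate is out of reach for vanilla GD in the NTK regime. The first improvement to ask of their theorem is therefore whether the projection can be dropped.

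We show that it can be dropped up to $n=\exp(O(\sqrt d))$, and no further. The reason for the threshold is as follows. GD needs about $d^k\log n$ steps to remove the bias in degree $k$. By then it has fitted a fraction $(\log n)/d$ of the noise in each of the $d^{k+1}$ directions of degree $k+1$. This adds a variance of order $d^{k-1}(\log n)^2/n$, which passes $d^k/n$ at $\log n\asymp\sqrt d$. Theorem 3.1 makes this calculation exact and allows the stopping time to depend on the data and on the target.

**Lower Bounds at Finite Width.** A lower bound for the kernel does not transfer to a network with $m\ll n$ neurons. Such a network can differ from its kernel limit by about $m^{-1/2}$, far more than the statistical error to be bounded. A narrow network could also fit less noise, and a small initialization could allow feature learning. Theorems 3.3 and 3.4 address these possibilities.

The closest earlier comparison of GD with spectral projection is Kim et al. (2026). They bound the risk of GD up to constants in linear regression with independent sub-Gaussian coordinates, and they show that principal component regression dominates GD. Inserting the NTK spectrum formally into their bounds predicts the order of the risk in Theorem 3.1. Their assumptions exclude spherical harmonics, and their bounds do not cover exact constants, data-dependent stopping or nonlinear networks.

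The bias and variance formulas for linear GD go back to Bühlmann and Yu (2003). Dicker et al. (2017) showed that kernel principal component regression adapts to targets of finite rank. Learning curves of kernel spectral methods are known under power-law decay (Li et al., 2024) and for $n\asymp d^\gamma$ with $\gamma$ fixed (Lu et al., 2026). The latter range lies entirely below our threshold. Finite-width analyses such as Nguyen and Mücke (2023) give upper bounds.

Section 2 describes the setting and Section 3 states the results. Section 4 derives them from key estimates, which are proved in the appendix.

**Notations.** $P$ is the uniform law on $\mathbb S^{d-1}$ and $P_n$ is the empirical law of the inputs. The symbol $\|\cdot\|$ denotes the $L^2(P)$ norm of a function, the Euclidean norm of a vector, or an operator norm. We write $\|u\|_n^2=\frac1n\sum_iu_i^2$, and apply this to functions through their values on the sample.

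All limits are taken as $n\to\infty$. The dimension $d\ge3$, the width $m$ and the target may depend on $n$ arbitrarily. The numbers $k\ge1$, $\eta\in(0,1)$ and $\gamma_0,\beta_0,\sigma_0,\kappa>0$ are fixed unless stated otherwise, and implicit constants depend only on them. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$, with independent $x_i\sim P$ and $\varepsilon_i\sim N(0,\sigma_0^2)$. The network of Yang and Li (2026) is
$$
f(\theta,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\max\{w_r^\top x,0\}+\frac1{\sqrt m}\sum_{r=1}^mb_r\mathbf 1\{w_r(0)^\top x\ge0\},
$$
with trainable parameters $\theta=(w_1,\dots,w_m,b)$. The second sum is the augmented feature.

At the initialization $\theta_0$ we have $b=0$, and the neurons form $m/2$ independent pairs. The two neurons of a pair share a weight $w_r(0)\sim N(0,\kappa^2I_d)$ and have opposite signs $a_r=\pm1$. Thus $f(\theta_0,\cdot)=0$.

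### 2.2 Kernel and Target Class

The NTK is
$$
K(x,x')=(1+x^\top x')K^{(0)}(x,x'),\qquad K^{(0)}(x,x')=\frac{\pi-\arccos(x^\top x')}{2\pi}.
$$
Let $\mathcal H$ be its RKHS and $T_K$ its integral operator. Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$, a space of dimension $N_\ell$. Then $T_K=\sum_\ell\mu_\ell\Pi_\ell$, where $\frac12\ge\mu_0>\mu_1>\dots>0$ and $\sum_\ell N_\ell\mu_\ell=K(x,x)=1$. For each fixed $\ell$ we have $N_\ell\asymp d^\ell$ and $\mu_\ell\asymp d^{-\ell}$ (Appendix B).

The target lies in the class $\mathcal F^*$ of polynomials of degree at most $k$ with $\|f^*\|_{\mathcal H}\le\gamma_0$. We call it *nondegenerate* if $\|\Pi_kf^*\|_{\mathcal H}\ge\beta_0$. The risk is $\mathcal R(f)=\|f-f^*\|^2$.

**Minimax Benchmark.** Let $r_0=\sum_{\ell\le k}N_\ell\asymp d^k$. In an orthonormal basis of harmonics, $\mathcal F^*$ contains a cube of half-side $\gamma_0\sqrt{\mu_k/r_0}$. The van Trees inequality (Gill and Levit, 1995), applied to each coordinate, gives
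$$
\inf_{\hat f}\sup_{f^*\in\mathcal F^*}\mathbb E\,\mathcal R(\hat f)\ge\frac{r_0}{n/\sigma_0^2+\pi^2r_0/(\gamma_0^2\mu_k)}.
$$
For $n\gg d^{2k}$ the right side is $(1-o(1))\sigma_0^2r_0/n$.

### 2.3 Training by Vanilla Gradient Descent

The gradient of the network is
$$
J(\theta,x)=m^{-1/2}\big(a_r\mathbf 1\{w_r^\top x\ge0\}x,\ \mathbf 1\{w_r(0)^\top x\ge0\}\big)_{r\le m},
$$
and $\|J\|^2\le2$. Put $f_t=f(\theta_t,\cdot)$ and $u_{t,i}=f_t(x_i)-y_i$. Vanilla GD is the iteration
$$
\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^nu_{t,i}J(\theta_t,x_i).
$$
GDP replaces $u_t$ by its projection onto the top $r_0$ eigenvectors of $\mathbf K_n=(K(x_i,x_j)/n)_{i,j}$.

## 3 Summary of Main Results

Throughout, $n\ge d^{2k}$. Define
$$
L=\log\frac{en}{d^{2k}},\qquad\lambda=-\log(1-\eta\mu_k),\qquad t_*=\Big\lceil\frac{L+\sqrt L}{2\lambda}\Big\rceil\asymp Ld^k,
$$
$$
D(t)=\sum_{\ell\ge0}N_\ell\big(1-(1-\eta\mu_\ell)^t\big)^2,\qquad R_*=\frac{\sigma_0^2D(t_*)}n .
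$$

### 3.1 The Exact Risk of Vanilla GD

**Theorem 3.1.** Let $f^*\in\mathcal F^*$ and $m\ge n^4$.

(a) $\mathcal R(f_{t_*})=O_P(R_*)$. If $L\to\infty$, then $\mathcal R(f_{t_*})=(1+o_P(1))R_*$.

(b) If $L\to\infty$ and $f^*$ is nondegenerate, then
$$
\min_{t\le m^{1/8}}\mathcal R(f_t)\ge(1-o_P(1))R_* .
$$
If $m\ge n^{64}$, the same bound holds for the infimum over all $t\ge0$.

The minimum is taken along the realized trajectory, so (b) applies to every stopping rule in the stated range. The proof of the first assertion in (a) also covers sub-Gaussian noise. The width $m\gtrsim(n/d^k)^{25/2}d^{5/2}$ required by Yang and Li is at least of order $n^{25/4}$, so Theorem 3.1 applies to all the networks they consider.

The price of dropping the projection is $\Lambda=D(t_*)/r_0$, the ratio of $R_*$ to the minimax benchmark.

**Corollary 3.2.** $\Lambda$ is bounded if and only if $\log n=O(\sqrt d)$. More precisely:

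(a) If $d\to\infty$, $L\to\infty$ and $L=o(d)$, then $\Lambda\sim1+c_kL^2/d$, where
$$
c_1=\frac2{(2+\pi)^2},\qquad c_k=\frac{(k-1)^4}{4k^2(k+1)}\ \ (k\text{ even}),\qquad c_k=\frac{k+1}4\ \ (k\ge3\text{ odd}).
$$

(b) If $d\to\infty$ and $L\asymp d^a$ for a fixed $a>0$, then $\Lambda\asymp d^{\max\{j,\,2a-j-1\}}$ with $j=\lfloor a\rfloor$.

(c) If $d$ is fixed, then
$$
\Lambda\sim\frac{2(2-2^{1-1/d})\Gamma(1/d)}{r_0\,(d-1)!}\left(\frac{2^d\,\Gamma(d/2)^2\,\eta\log n}{8\pi^2\lambda}\right)^{1-1/d}.
$$

Thus for $n\gg d^{2k}$ and $\log n=o(\sqrt d)$, vanilla GD attains the minimax benchmark including its constant. It takes $O(d^k\log n)$ steps, where Yang and Li use order $n/d^k$ projected steps. For $\log n\gg\sqrt d$, GDP is better than vanilla GD by an unbounded factor.

| Work | Model | Sample size | Result for vanilla GD |
|---|---|---|---|
| Yang and Li (2026) | this network | $n\gtrsim d^{2k}$ | none proved |
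| Lu et al. (2026) | kernel methods on the sphere | $n\asymp d^\gamma$ | rates |
| Kim et al. (2026) | linear, independent coordinates | finite $n$ | risk up to constants |
| This paper | this network | all $n\gg d^{2k}$ | exact constant, threshold, bounds at every width |

*Table 1: Comparison with the closest results.*

### 3.2 Lower Bounds for Every Width and Initialization Scale

**Theorem 3.3.** Let $k\ge2$ and $\log d=o(\log n)$, and let $f^*\in\mathcal F^*$ be nondegenerate. For every sequence of widths $m$,
$$
\min_{t\le n^{1/150}}\mathcal R(f_t)\ge(1-o_P(1))R_* .
$$

The condition on $d$ holds whenever $\log n\gtrsim\sqrt d$. Under it $t_*=n^{o(1)}$, so the horizon is polynomially longer than the optimal stopping time.

**Theorem 3.4.** Fix $d\ge3$ and $k=3$, and let $f^*$ be a fixed nonzero multiple of the product of the first three coordinates. For every sequence of widths $m$ and every sequence of scales $\kappa=\kappa_n>0$,
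$$
\min_{t\le n^{1/150}}\mathcal R(f_t)\ge\Big(\frac12-o_P(1)\Big)R_*,\qquad\text{where }R_*\asymp\frac{(\log n)^{1-1/d}}n .
$$

## 4 Roadmap of Proofs

We first define the comparison processes and record a uniform convergence lemma. Section 4.3 proves the main theorems from the key results stated in Section 4.4. Corollary 3.2 is proved in Appendix B.

### 4.1 Basic Definitions

On $\mathcal H$, let $T_ng=\frac1n\sum_ig(x_i)K(\cdot,x_i)$ and $G=T_n-T_K$. Let $A=I-\eta T_K$ and $\zeta=\frac1n\sum_i\varepsilon_iK(\cdot,x_i)$. Put
$$
v_t=(I-\eta T_n)^tf^*,\qquad\hat z_t=\eta\sum_{s<t}(I-\eta T_n)^s\zeta,\qquad z_t=\eta\sum_{s<t}A^s\zeta .
$$
The iterates of *kernel GD* started at zero are $h_t=f^*-v_t+\hat z_t$.

*Population GD* trains the same finite network on the population loss:
$$
\bar\theta_0=\theta_0,\qquad\bar\theta_{t+1}=\bar\theta_t-\eta P[\bar e_tJ(\bar\theta_t,\cdot)],\qquad\bar e_t=f(\bar\theta_t,\cdot)-f^* .
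$$
It does not depend on the sample.

Let $t_-=(L-\sqrt L)/(2\lambda)$. Lemma B.1 gives $d^k\lesssim D(t_*)\lesssim Ld^k$ and $D(t_*)\to\infty$. It also gives $D(t_-)\sim D(t_*)$ when $L\to\infty$. Since $t_*^3/n\asymp L^3e^{-L}d^k$,
$$
\frac1n+\frac{t_*^3}{n^2}=O(R_*),\quad\text{and it is }o(R_*)\text{ if }L\to\infty. \tag{1}
$$
If $L\to\infty$ and $f^*$ is nondegenerate, then for all $t\le t_-$,
$$
e^{-2\lambda t}\|\Pi_kf^*\|^2\gtrsim e^{\sqrt L}d^k/n\gg R_* . \tag{2}
$$

### 4.2 Uniform Convergence to the NTK

Let $B_\rho=\{\theta:\max_r\|w_r-w_r(0)\|\le\rho\}$. The next lemma is a version of the usual count of sign changes (Du et al., 2019; Yang and Li, 2026).

**Lemma 4.1.** (a) There is a variable $Z=O_P(1)$, depending only on the vectors $w_r(0)/\kappa$, with the following property. If $\omega\ge\rho/\kappa+Z\sqrt{d/m}$, then for all $\theta,\theta'\in B_\rho$ and all $x,x'$,
$$
\|J(\theta,x)-J(\theta_0,x)\|^2\le\omega,\qquad|\langle J(\theta,x),J(\theta',x')\rangle-K(x,x')|\le4\omega. \tag{3}
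$$

(b) Let $M$ be an integer with $M/\sqrt d\to\infty$ and $M^2/\sqrt m\to0$. Put $U=\gamma_0+2\sigma_0$, $\rho=2UM/\sqrt m$ and $\omega=2\rho/\kappa$. Then w.h.p. (3) holds, and for all $t\le M$ we have $\theta_t,\bar\theta_t\in B_\rho$ and $\|u_t\|_n,\|\bar e_t\|\le2U$. Moreover, for $t<M$,
$$
\Big\|f_{t+1}-f_t+\frac\eta n\sum_iu_{t,i}K(\cdot,x_i)\Big\|_\infty\le4\omega\|u_t\|_n,\qquad\|\bar e_{t+1}-A\bar e_t\|\le4\omega\|\bar e_t\|. \tag{4}
$$

*Proof.* (a) Apply Lemma A.1(a) to intersections of two half-spaces in the variable $w$, using one neuron from each pair. With an error of $Z\sqrt{d/m}$, uniform in $x,x'$ and $\rho$, we obtain two facts. The fraction of neurons initially active at both $x$ and $x'$ is $K^{(0)}(x,x')$. The fraction with $|w_r(0)^\top x|\le\rho$ is at most $\rho/\kappa$. Only the latter neurons can change their activation at $x$ within $B_\rho$. This gives (3).

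(b) W.h.p. $Z\sqrt{d/m}\le\rho/\kappa$ and $\|y\|_n\le U$. For all $\theta,\theta'$,
$$
f(\theta',x)-f(\theta,x)=\int_0^1\langle J(\theta+s(\theta'-\theta),x),\theta'-\theta\rangle\,ds. \tag{5}
$$
So the first bound in (4) follows from (3) whenever $\theta_t,\theta_{t+1}\in B_\rho$. It implies $\|u_{t+1}\|_n\le(1+4\omega)\|u_t\|_n$. One step moves each neuron by at most $\|u_t\|_n/\sqrt m$. Since $(1+4\omega)^M\le2$, the claims follow by induction. The argument for $\bar\theta_t$ is the same with $P$ in place of $P_n$. ∎

### 4.3 Proofs of the Main Results

**Proof of Theorem 3.1.** We have $t_*\lesssim\sqrt n\le m^{1/8}$. By Theorem 4.4 and (1), it suffices to treat $h_t$ for $t\le n^9$.

(a) Let $j\le k$ and $q=\mu_j/\mu_k\ge1$. Then $1-\eta\mu_j\le(1-\eta\mu_k)^q$, so
$$
\mu_j(1-\eta\mu_j)^{2t_*}\le\mu_kqe^{-q(L+\sqrt L)}\le\mu_ke^{-L-\sqrt L}.
$$
Hence $\|A^{t_*}f^*\|^2\lesssim e^{-\sqrt L}d^k/n$. By Theorem 4.2 and (1), both $\|v_{t_*}\|^2$ and $\|\hat z_{t_*}-z_{t_*}\|^2$ are $O_P(R_*)$, and they are $o_P(R_*)$ if $L\to\infty$. Theorem 4.3(a) finishes the proof.

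(b) We have $\|A^tf^*\|\ge e^{-\lambda t}\|\Pi_kf^*\|$. By Theorem 4.2(c), (1) and (2), the functions $g_t=-v_t$ satisfy the hypothesis of Theorem 4.3(b). Its conclusion is the claim. ∎

**Proof of Theorem 3.3.** Here $L\to\infty$ and $R_*=n^{-1+o(1)}$. If $m\le n^{1/7}$, Theorem 4.6 gives $\mathcal R(f_t)\ge n^{-6/7-o(1)}\gg R_*$ for every $t$.

Otherwise Theorems 4.5 and 4.2(a) give
$$
f_t-f^*=\bar e_t+\hat z_t+O_P(n^{-1/2})
$$
in $L^2(P)$, uniformly in $t\le n^{1/150}$. By Theorem 4.5(a) and (2), Theorem 4.3(b) applies with $g_t=\bar e_t$. ∎

**Proof of Theorem 3.4.** If $m\le n^{3/5}$, Theorem 4.7(a) gives $\mathcal R(f_t)\gtrsim n^{-9/10}\gg R_*$. Otherwise use $\mathcal R(f_t)\ge\|\Pi(f_t-f^*)\|^2$, with $\Pi$ as defined below. Apply Theorem 4.7(b), replace $z_t$ by $\hat z_t$ using Theorem 4.2(a), and conclude by (2) and Theorem 4.3(c). ∎

### 4.4 Detailed Roadmap and Key Results

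Let $\Pi$ denote the projection onto the odd degrees $\ell\ge3$. The first two results concern the kernel dynamics.

**Theorem 4.2.** We have $\|G\|=O_P(n^{-1/2})$ and $\|\zeta\|_{\mathcal H}=O_P(n^{-1/2})$. There is a variable $Z'=O_P(1)$ such that, for all $t$:

(a) $\|\hat z_t-z_t\|\lesssim t^{3/2}\|G\|\,\|\zeta\|_{\mathcal H}$.

(b) $\big\|\sum_{s<t}A^{t-1-s}GA^sf^*\big\|\le Z'n^{-1/2}$.

(c) $\|v_t-A^tf^*\|\le Z'(n^{-1/2}+t^{3/2}/n)$.

**Theorem 4.3.** (a) $\mathbb E\|z_{t_*}\|^2=R_*$. If $L\to\infty$, then $\|\hat z_{t_*}\|^2=(1+o_P(1))R_*$.

(b) Let $L\to\infty$ and $t_*\le M\le n^9$. Let $g_0,\dots,g_M\in L^2(P)$ depend only on the inputs and the initialization. Suppose that $\min_{t<t_-}\|g_t\|^2/R_*\to\infty$ in probability. Then
$$
\min_{t\le M}\|g_t+\hat z_t\|^2\ge(1-o_P(1))R_* .
$$

(c) If $d$ is fixed, (b) holds with $\Pi\hat z_t$ in place of $\hat z_t$ and $R_*/2$ in place of $R_*$.

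The next three results treat large, intermediate and small widths.

**Theorem 4.4.** If $m\ge n^4$, then for every constant $C$,
$$
\max_{t\le Cm^{1/8}}\|f_t-h_t\|_\infty=O_P(n^{-1/2}).
$$
If $m\ge n^{64}$, this holds for the supremum over all $t$. Also $\sup_{t\ge n^9}\|h_t-h_{n^9}\|_\infty=o_P(1/n)$.

**Theorem 4.5.** Let $\log d=o(\log n)$, $m\ge n^{1/7}$ and $M=\lfloor n^{1/150}\rfloor$. Let $f^*$ be nondegenerate.

(a) W.h.p., for all $t\le M$,
$$
\|\bar e_t+A^tf^*\|\lesssim M^2/\sqrt m,\qquad\|\Pi_{\ge k}\bar e_t\|\ge\tfrac12e^{-\lambda t}\|\Pi_kf^*\|.
$$

(b) $\max_{t\le M}\|f_t-f^*-\bar e_t-z_t\|=O_P(n^{-1/2})$.

**Theorem 4.6.** If $k\ge2$, then $\inf_\theta\mathcal R(f(\theta,\cdot))\gtrsim m^{-6}\|\Pi_kf^*\|^2$ for every initialization.

The last result holds at every initialization scale.

**Theorem 4.7.** In the setting of Theorem 3.4:

(a) $\inf_\theta\mathcal R(f(\theta,\cdot))\gtrsim m^{-3/2}$.

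(b) Let $m\ge n^{3/5}$ and $M=\lfloor n^{1/150}\rfloor$. There are functions $g_t$, depending only on the initialization, such that w.h.p. $\|g_t\|\ge\frac12e^{-\lambda t}\|f^*\|$ for all $t\le M$, and
$$
\max_{t\le M}\|\Pi(f_t-f^*)-g_t-\Pi z_t\|=O_P(n^{-1/2}).
$$

### 4.5 Proof Strategy Beyond the NTK Limit

Theorem 4.5 compares the network with its own population trajectory. The finite-width error is absorbed into $\bar e_t$, which is independent of the noise. By Theorem 4.3, such a term cannot cancel the noise, however large it is. Theorem 4.5(a) shows that finite width cannot speed up the decay of the bias either.

Theorem 4.7 uses the architecture. A ReLU without bias is a linear function plus an even function. The odd degrees $\ell\ge3$ are therefore learned only through the augmented feature, which is linear in its parameters at every scale $\kappa$.

## 5 Conclusion

The projection in the theorem of Yang and Li can be removed when $\log n=O(\sqrt d)$. Beyond this threshold its removal costs the unbounded factor $\Lambda$ of Corollary 3.2.

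The lower bounds concern constant step sizes. In the setting of Theorem 3.3 they cover all stopping times when $m\le n^{1/7}$ or $m\ge n^{64}$. For the widths in between, and in Theorem 3.4, they cover only the stated polynomial horizons. We have not optimized these exponents, and later times remain open.

## Appendix A. Mathematical Tools

**Lemma A.1.** Let $\mathcal C$ be a class of sets of VC dimension $v\ge1$. Let $Q_n$ be the empirical law of $n\ge2$ independent samples from a law $Q$.

(a) For every $g\in L^2(Q)$,
$$
\mathbb E\sup_{S\in\mathcal C}|(Q_n-Q)(g\mathbf 1_S)|\lesssim\|g\|_{L^2(Q)}\sqrt{v/n}
$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

(b) With probability at least $1-1/n$, every $S\in\mathcal C$ satisfies $Q_n(S)\le2Q(S)+Cv(\log n)/n$, where $C$ is an absolute constant (Boucheron et al., 2005, Theorem 5.1).

The next lemma is the lower-tail bound of Laurent and Massart (2000) with a shift.

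**Lemma A.2.** Let $X$ be a centered Gaussian vector in a Hilbert space, with covariance $\Sigma'\succeq\Sigma\succeq0$. For every fixed vector $g$ and every $\delta\in(0,1)$,
$$
\Pr\big[\|g+X\|^2\le(1-\delta)\operatorname{tr}\Sigma\big]\le\exp\Big(-\frac{\delta^2\operatorname{tr}\Sigma}{4\|\Sigma\|}\Big).
$$

*Proof.* Integrating in an eigenbasis of $\Sigma'$ gives, for $s>0$,
$$
\mathbb Ee^{-s\|g+X\|^2}\le\det(I+2s\Sigma')^{-1/2}\le\det(I+2s\Sigma)^{-1/2}\le e^{-s\operatorname{tr}\Sigma+s^2\|\Sigma\|\operatorname{tr}\Sigma}.
$$
Apply Markov's inequality with $s=\delta/(2\|\Sigma\|)$. ∎

## Appendix B. Harmonic Analysis and the Effective Dimension

By the Funk–Hecke formula, the operator with kernel $\mathbf 1\{w^\top x\ge0\}$ acts on degree $\ell$ as a scalar $s_\ell$. We have $s_0=\frac12$ and $s_\ell=0$ for even $\ell\ge2$. For odd $\ell$ (Bach, 2017, Appendix D.2),
$$
|s_\ell|=\frac{\Gamma(d/2)\Gamma(\ell/2)}{2\pi\,\Gamma((\ell+d)/2)},\qquad\Big|\frac{s_{\ell+2}}{s_\ell}\Big|=\frac\ell{\ell+d}.
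$$
The eigenvalues of $K^{(0)}$ are $s_\ell^2$. Those of $K$ are $\mu_0=\frac14+s_1^2$, $\mu_1=\frac1{4d}+s_1^2$, $\mu_\ell=s_\ell^2$ for odd $\ell\ge3$, and
$$
\mu_\ell=\frac{\ell\,s_{\ell-1}^2+(\ell+d-2)s_{\ell+1}^2}{2\ell+d-2}\qquad\text{for even }\ell\ge2
$$
(Yang and Li, 2026, Appendix C). Also $N_\ell=\frac{2\ell+d-2}{d-2}\binom{\ell+d-3}{\ell}$. These formulas give the ordering and the sizes stated in Section 2.2.

**Lemma B.1.** For real $t\ge1$ and $c\ge1$, we have $D(t)\le t$ and $D(t)\le D(ct)\le c^2D(t)$. If $t\gtrsim d^k$, then $D(t)\gtrsim d^k$. If $t\gtrsim d$, then $D(t)\gtrsim t^{1/3}$.

*Proof.* The function $t\mapsto1-(1-\eta\mu_\ell)^t$ is increasing, concave and zero at the origin. For $t\ge1$ it is at most $\min\{1,t\mu_\ell\}$ and of that order. This proves all the claims but the last.

The formula for $N_\ell$ gives $N_\ell/N_{\ell-1}\ge1+(d-2)/\ell\ge1+d/(3\ell)$. Hence $N_\ell/N_{\ell-2}\ge(1+d/\ell)^{2/3}$. So $N_{\ell-2}|s_\ell|^{2/3}$ is nondecreasing along $\ell=3,5,\dots$, and its first value is $d|s_3|^{2/3}\asymp1$.

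Take the least odd $\ell\ge3$ with $s_\ell^2\le1/t$. Then $t\mu_{\ell-2}\gtrsim1$, by minimality if $\ell\ge5$ and by $t\gtrsim d$ if $\ell=3$. Therefore $D(t)\gtrsim N_{\ell-2}\gtrsim|s_\ell|^{-2/3}\ge t^{1/3}$. ∎

**Proof of Corollary 3.2.** The degrees $\ell\ge j$ contribute at most $t^2\mu_j\sum_\ell N_\ell\mu_\ell=t^2\mu_j$ to $D(t)$. Using this with $j=k+1$ for the upper bound, and the single term $\ell=k+1$ for the lower bound, we get
$$
\min\{d,L^2/d\}\lesssim\Lambda\lesssim1+L^2/d .
$$
Along any subsequence with bounded $d$ we have $\Lambda\to\infty$, because $D(t_*)\to\infty$. Since $L=\log n+O(\log d)$, the equivalence follows.

(a) The degrees up to $k$ contribute $(1+o(1))r_0$. The eigenvalue formulas show that $d\mu_{k+1}/\mu_k$ tends to a limit $q_k$. This limit is $4/(2+\pi)$ for $k=1$, $(k-1)^2/k$ for even $k$, and $k+1$ for odd $k\ge3$. Also $\eta t_*\mu_k\sim L/2$ and $N_{k+1}\sim r_0d/(k+1)$. So degree $k+1$ contributes
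$$
(1+o(1))\,r_0\,\frac{q_k^2L^2}{4(k+1)d}.
$$
The higher degrees contribute $O(r_0L^2/d^2)$.

(b) Here $t_*\asymp d^{k+a}$. The degrees up to $k+j$ contribute order $d^{k+j}$. The remaining degrees contribute order $t_*^2\mu_{k+j+1}\asymp d^{k+2a-j-1}$.

(c) For fixed $d$ and $\ell\to\infty$, we have $\mu_\ell\sim c\,\ell^{-d}$ with $c=2^d\Gamma(d/2)^2/(4\pi^2)$, and $\sum_{j\le\ell}N_j\sim2\ell^{d-1}/(d-1)!$. Let $\mathsf N(x)$ count, with multiplicity, the values $-\log(1-\eta\mu_\ell)$ that exceed $x$. With $p=1-1/d$,
$$
\mathsf N(x)\sim\frac2{(d-1)!}\Big(\frac{\eta c}x\Big)^p\quad(x\to0),\qquad D(t)=\int_0^\infty\mathsf N(u/t)(2e^{-u}-2e^{-2u})\,du .
$$
Dominated convergence gives $D(t)\sim\frac2{(d-1)!}(2-2^p)\Gamma(1/d)(\eta ct)^p$. Finally $t_*\sim(\log n)/(2\lambda)$. ∎

The calculation in (c) also shows that, for fixed $d$, the odd degrees $\ell\ge3$ contribute $(\frac12+o(1))D(t)$ as $t\to\infty$.

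## Appendix C. Detailed Proofs

### C.1 Proof of Theorem 4.2

Since $K(x,x)=1$, variance calculations give
$$
\mathbb E\|G\|_{\rm HS}^2\le\frac1n,\qquad\mathbb E\|\zeta\|_{\mathcal H}^2=\frac{\sigma_0^2}n,\qquad\mathbb E\|Gg\|_{\mathcal H}^2\le\frac{\|g\|^2}n
$$
for each fixed $g\in\mathcal H$. We also use the smoothing bound
$$
\sup_\ell\sqrt{\mu_\ell}\,(1-\eta\mu_\ell)^s\lesssim(s+1)^{-1/2},\quad\text{which gives}\quad\|A^sg\|\lesssim(s+1)^{-1/2}\|g\|_{\mathcal H}. \tag{6}
$$

(a) We have $\hat z_t-z_t=-\eta\sum_{s<t}A^{t-1-s}G\hat z_s$ and $\|\hat z_s\|_{\mathcal H}\le s\|\zeta\|_{\mathcal H}$. Apply (6).

(b) For each $j\le k$, $\|G\Pi_jf^*\|_{\mathcal H}=O_P(\sqrt{\mu_j/n})$. By (6), uniformly in $s$,
$$
\|GA^sf^*\|_{\mathcal H}\le\sum_{j\le k}(1-\eta\mu_j)^s\|G\Pi_jf^*\|_{\mathcal H}\le O_P(n^{-1/2})(s+1)^{-1/2}.
$$
Apply (6) again and use $\sum_{s<t}(t-s)^{-1/2}(s+1)^{-1/2}\lesssim1$.

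(c) We have $v_t-A^tf^*=-\eta\sum_{s<t}A^{t-1-s}Gv_s$. This identity gives $\|v_s-A^sf^*\|_{\mathcal H}\le s\gamma_0\|G\|$. By (6), replacing $v_s$ with $A^sf^*$ in the identity costs $O(t^{3/2}\|G\|^2)$ in $L^2(P)$. Now use (b). ∎

### C.2 Proof of Theorem 4.3

Condition on the inputs and the initialization. In an orthonormal basis $Y_{\ell j}$ of harmonics,
$$
z_t=\sum_{\ell,j}\big(1-(1-\eta\mu_\ell)^t\big)\Big(\frac1n\sum_i\varepsilon_iY_{\ell j}(x_i)\Big)Y_{\ell j}.
$$
So $\|z_t\|$ is nondecreasing in $t$. Since $\sum_jY_{\ell j}(x)^2=N_\ell$, we have $\mathbb E_\varepsilon\|z_t\|^2=\sigma_0^2D(t)/n$.

Let $\Sigma_t$ be the covariance of the Gaussian vector $\hat z_t$ in $L^2(P)$, and let $Q_t=\eta\sum_{s<t}(I-\eta T_n)^s$. The covariance of $\hat z_t$ in $\mathcal H$ is $\sigma_0^2T_nQ_t^2/n$, which increases with $t$. Hence $\Sigma_t$ increases with $t$ as well.

Using $T_K=T_n-G$, $\|T_nQ_t\|\le1$ and $\|Q_t\|\le t$, we get
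$$
\|\Sigma_t\|=\frac{\sigma_0^2}n\big\|T_n^{1/2}Q_tT_KQ_tT_n^{1/2}\big\|\le\frac{\sigma_0^2}n(1+t\|G\|).
$$
Theorem 4.2(a) and Minkowski's inequality give
$$
\Big|\sqrt{n\operatorname{tr}\Sigma_t}/\sigma_0-\sqrt{D(t)}\Big|\lesssim t^{3/2}\|G\|.
$$

Let $L\to\infty$ and $t_1=\lceil d^ke^{L/4}\rceil$. Then eventually $t_1\ge\max\{t_*,n^{1/4}\}$. Also $t_1\|G\|=o_P(1)$ and $t_1^3\|G\|^2=o_P(d^k)$. Therefore, w.h.p. and uniformly in $t_-\le t\le t_1$,
$$
\|\Sigma_t\|\le\frac{2\sigma_0^2}n,\qquad\operatorname{tr}\Sigma_t=(1+o(1))\frac{\sigma_0^2D(t)}n. \tag{7}
$$

(a) The conditional variance of $\|\hat z_{t_*}\|^2$ is at most $2\|\Sigma_{t_*}\|\operatorname{tr}\Sigma_{t_*}$. By (7) this is $o(R_*^2)$, because $D(t_*)\to\infty$. Chebyshev's inequality gives the claim.

(b) Uniformly in $t<t_-$, Theorem 4.2(a) and (1) give
$$
\|\hat z_t\|\le\|z_{t_*}\|+o_P(\sqrt{R_*})=O_P(\sqrt{R_*}).
$$
The hypothesis on $g_t$ settles these times.

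For $t\ge t_-$, fix $\delta\in(0,\frac12)$ and apply Lemma A.2 with $\Sigma'=\Sigma_t$ and $\Sigma=\Sigma_{\min\{t,t_1\}}$. By (7), $\operatorname{tr}\Sigma\ge(1-o(1))R_*$. By Lemma B.1, the probability that $\|g_t+\hat z_t\|^2\le(1-2\delta)R_*$ for some $t\in[t_-,M]$ is at most
$$
\sum_{t\ge t_-}e^{-c\delta^2t^{1/3}}+n^9e^{-c\delta^2n^{1/12}}
$$
for a constant $c>0$. This tends to zero because $t_-\to\infty$.

(c) Repeat the proof for $\Pi\hat z_t$. The only change is that the trace in (7) is restricted to the odd degrees $\ell\ge3$. By Appendix B, this multiplies it by $\frac12+o(1)$. ∎

### C.3 Proof of Theorem 4.4

We first bound $\nu=\lambda_{\min}(\mathbf K_n)$. As a function of $u=x^\top x'$, the kernel is $(1+u)(\frac14+\frac{\arcsin u}{2\pi})$. All its Taylor coefficients are positive, and the $j$-th is at least $cj^{-3/2}$.

For $d\ge3$ we have $\Pr[|x_1^\top x_2|>1-s]\le s$. So w.h.p. $|x_i^\top x_{i'}|\le1-n^{-3}$ for all $i\ne i'$. The entrywise power of order $n^4$ of the Gram matrix then dominates $I/2$. All other entrywise powers are positive semidefinite, so $\nu\gtrsim n^{-7}$. The bound $\|h_{t+1}-h_t\|_\infty\le(1-\eta\nu)^t\|y\|_n$ now proves the last claim.

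Apply Lemma 4.1(b) with $M=\lceil Cm^{1/8}\rceil$, where we may take $C\ge1$. For $t\le M$ it gives $\sum_{s<t}\|u_s\|_n\le2MU$.

If $m\ge n^{64}$, then w.h.p. $\eta\nu\ge2/M$ and $4\omega\le1/M$. The induction in Lemma 4.1 then gives $\|u_{t+1}\|_n\le(1-1/M)\|u_t\|_n$. In this case the trajectory never leaves $B_\rho$, and the same bound on the sum holds for all $t$.

Put $F_t=f_t-h_t$. In both cases (4) gives
$$
F_{t+1}=F_t-\frac\eta n\sum_iF_t(x_i)K(\cdot,x_i)+E_t,\qquad\sum_{s<t}\|E_s\|_\infty\le8MU\omega .
$$
On the sample this recursion has propagator $I-\eta\mathbf K_n$, and $\sum_{s<t}\|I-\eta\mathbf K_n\|^s\le M$. Hence $\sum_{s<t}\|F_s\|_n\le8M^2U\omega$. Summing the recursion at an arbitrary point gives
$$
\|F_t\|_\infty\lesssim M^2\omega\lesssim m^{-1/8}\le n^{-1/2}.\qquad∎
$$

### C.4 Proof of Theorem 4.5

Lemma 4.1(b) applies, with $\omega\asymp M/\sqrt m$. Put $\xi=Mn^{-1/42}$. Then $\sqrt\omega\lesssim\xi$, $Mm^{-1/6}\le\xi$ and $M^2\xi\to0$.

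**Part (a).** Summing the second bound in (4) gives the first claim.

For the second claim, let $\alpha_t=\|\Pi_{\ge k}\bar e_t\|$, $\alpha_t'=\|\Pi_{<k}\bar e_t\|$ and $q=e^{-\lambda}\ge\frac12$. By (4) and the ordering of the eigenvalues,
$$
\alpha_{t+1}\ge q\alpha_t-4\omega(\alpha_t+\alpha_t'),\qquad\alpha_{t+1}'\le q\alpha_t'+4\omega(\alpha_t+\alpha_t').
$$
So the ratio $\tau_t=\alpha_t/(\alpha_t+\alpha_t')$ satisfies $\tau_{t+1}\ge\tau_t-8\omega$. Nondegeneracy gives $\tau_0\gtrsim d^{-k/2}=n^{-o(1)}\gg M\omega$. Hence $\tau_t\ge\tau_0/2$ for $t\le M$, and
$$
\alpha_{t+1}\ge q(1-16\omega/\tau_0)\alpha_t .
$$
It follows that $\alpha_t\ge\frac12q^t\alpha_0$.

**Part (b).** Let $\Delta_t=\theta_t-\bar\theta_t$ and $\phi_t=f_t-f(\bar\theta_t,\cdot)$. Subtracting the two updates gives
$$
\Delta_{t+1}=\Delta_t-\eta P_n[\phi_tJ(\theta_t,\cdot)]-\eta p_t+\eta\chi_t, \tag{8}
$$
where
$$
p_t=\frac1n\sum_i(\bar e_t(x_i)-\varepsilon_i)\big(J(\theta_t,x_i)-J(\bar\theta_t,x_i)\big),
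$$
$$
\chi_t=\frac1n\sum_i\varepsilon_iJ(\bar\theta_t,x_i)-(P_n-P)[\bar e_tJ(\bar\theta_t,\cdot)].
$$
All the bounds below are uniform in $t\le M$.

*Step 1: changes of activation.* Since $d\ge3$, we have $\Pr[\|w_r(0)\|\le s]\lesssim s^3$. So $\max_r\|w_r(0)\|^{-1}=O_P(m^{1/3})$. As $\rho m^{1/3}\to0$, the same bound holds for all weights in $B_\rho$.

For nonzero $w,w'$, consider the set where $\mathbf 1\{w^\top x\ge0\}\ne\mathbf 1\{w'^\top x\ge0\}$. Its $P$-measure is $\angle(w,w')/\pi\le\|w-w'\|/\|w'\|$. These sets form a class of VC dimension $O(d)$, so Lemma A.1(b) bounds their $P_n$-measures simultaneously.

Each step of population GD changes $\bar e_t$ by at most $4U$ in the supremum norm. So w.h.p. $\max_i|\bar e_t(x_i)-\varepsilon_i|\lesssim M$. The $r$-th block of $p_t$ therefore has norm at most
$$
\frac{CM}{\sqrt m}\Big(O_P(m^{1/3})\|w_r(t)-\bar w_r(t)\|+\frac{d\log n}n\Big).
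$$
Summing the squares over $r$ gives $\|p_t\|\le O_P(\xi)(\|\Delta_t\|+n^{-1/2})$.

*Step 2: linearization of the difference.* Write $J_0=J(\theta_0,\cdot)$, and define $\Phi\Delta=\langle J_0,\Delta\rangle\in L^2(P)$. By (3) and (5),
$$
\|\phi_t-\Phi\Delta_t\|_\infty\le\sqrt\omega\,\|\Delta_t\|. \tag{9}
$$
A Hilbert–Schmidt variance bound gives $\|P_n[J_0J_0^\top]-\Phi^*\Phi\|=O_P(n^{-1/2})$. Together with (3) and (9), this yields
$$
\big\|P_n[\phi_tJ(\theta_t,\cdot)]-\Phi^*\Phi\Delta_t\big\|\le O_P(\xi)\|\Delta_t\|.
$$

Let $\chi_t^0$ be $\chi_t$ with $J_0$ in place of $J(\bar\theta_t,\cdot)$. Given the initialization, $\chi_t^0$ and $\chi_t-\chi_t^0$ are averages of independent centered vectors. Their mean squares are $O(1/n)$ and $O(\omega/n)$. Hence
$$
\sum_{t<M}\|\chi_t^0\|=O_P(M/\sqrt n),\qquad\sum_{t<M}\|\chi_t-\chi_t^0\|=O_P(M\xi/\sqrt n).
$$

Since $\|\Phi\|^2\le2$, we have $\|I-\eta\Phi^*\Phi\|\le1$. So (8) gives
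$$
\max_t\|\Delta_t\|\le O_P(M/\sqrt n)+O_P(M\xi)\max_t\|\Delta_t\|,
$$
and therefore $\max_t\|\Delta_t\|=O_P(M/\sqrt n)$. Inserting this bound into (8) and (9), we obtain in $L^2(P)$
$$
\phi_t=\eta\sum_{s<t}(I-\eta\Phi\Phi^*)^{t-1-s}\Phi\chi_s^0+O_P(M^2\xi/\sqrt n). \tag{10}
$$

*Step 3: passage to the NTK.* The operator $\Phi\Phi^*$ has kernel $\hat K(x,x')=\langle J_0(x),J_0(x')\rangle$, which is within $4\omega$ of $K$. So replacing $I-\eta\Phi\Phi^*$ by $A$ in (10) costs $O_P(M^2\omega/\sqrt n)$. Next,
$$
\Phi\chi_s^0=\frac1n\sum_i\varepsilon_i\hat K(\cdot,x_i)-\int\bar e_s(x)\hat K(\cdot,x)\,d(P_n-P)(x).
$$
Replacing $\hat K$ by $K$ and $\bar e_s$ by $-A^sf^*$ turns this into $\zeta+GA^sf^*$. The difference is again a centered average. By (3) and part (a), its root mean square is $O(M\omega/\sqrt n)$. Thus
$$
\phi_t=z_t+\eta\sum_{s<t}A^{t-1-s}GA^sf^*+o_P(n^{-1/2}).
$$
Theorem 4.2(b) finishes the proof. ∎

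### C.5 Proof of Theorem 4.6

Restrict $f^*$ and the network to a uniformly random great circle, parametrized by the angle $\varphi$. Call the restrictions $g$ and $F$, and use the normalized $L^2$ norm on the circle. Then $g$ is a trigonometric polynomial of degree at most $k$. At most $4m$ points cut the circle into arcs on which $F$ is a combination of $1$, $\cos\varphi$ and $\sin\varphi$.

Let $S$ be the shift by $h=1/(4m(2k+1))$, and put
$$
\mathcal L=(S-1)(S-e^{ih})(S-e^{-ih}).
$$
Then $\|\mathcal L\|\le8$. Also $\mathcal LF(\varphi)=0$ unless $[\varphi,\varphi+3h]$ contains a cut point. These exceptional angles have normalized measure at most $2mh=1/(2(2k+1))$.

Since $\|\mathcal Lg\|_\infty^2\le(2k+1)\|\mathcal Lg\|^2$, the exceptional angles carry at most half of $\|\mathcal Lg\|^2$. For $k\ge2$, the symbol of $\mathcal L$ at frequency $k$ has modulus of order $h^3$. Hence
$$
64\|F-g\|^2\ge\tfrac12\|\mathcal Lg\|^2\gtrsim h^6|\hat g(k)|^2 .
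$$

Now average over the circle. The left side becomes $64\,\mathcal R(f(\theta,\cdot))$. The average of $|\hat g(k)|^2$ is the $k$-th Fourier coefficient of
$$
\mathbb E[g(0)g(\varphi)]=\sum_{\ell\le k}\|\Pi_\ell f^*\|^2\,\mathsf P_\ell(\cos\varphi),
$$
where $\mathsf P_\ell$ is the Gegenbauer polynomial with $\mathsf P_\ell(1)=1$. The roots of $\mathsf P_k$ lie in $[-1,1]$, so its leading coefficient is at least $2^{-k}$. The Fourier coefficient is therefore at least $4^{-k}\|\Pi_kf^*\|^2$. ∎

### C.6 Proof of Theorem 4.7

Constants here may depend on $d$ and $f^*$, but not on $\kappa$. The target $f^*$ is a harmonic of degree three.

**Part (a).** We use the bump-function method from lower bounds for cubature (Hesse and Sloan, 2005). Mao and Xu (2025) prove related bounds for networks with separated directions.

Let $\mathcal P$ consist of the unit vectors $w_r(0)/\|w_r(0)\|$ and their images under all sign changes of coordinates. Put $h=c\,m^{-1/(d-1)}$. Convolve the indicator of $\{x:\operatorname{dist}(x,\mathcal P)>h/2\}$ with a smooth zonal probability density supported in radius $h/4$, and call the result $\chi$. Then $\chi$ is invariant under sign changes and vanishes on $\mathcal P$. It equals one at distance $h$ or more from $\mathcal P$, and its derivatives of order $j$ are $O(h^{-j})$.

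The function $g=\chi f^*$ is odd and, by symmetry, orthogonal to every linear function. So $g=\Pi g$. For small $c$, the $h$-neighborhood of $\mathcal P$ has small measure, and $\langle g,f^*\rangle\ge\frac12\|f^*\|^2$.

Put $\psi=\sum_{\ell\ge3\text{ odd}}s_\ell^{-1}\Pi_\ell g$. Since $s_\ell^{-2}\asymp\ell^d$, the derivative bounds and interpolation give
$$
\|\psi\|^2\lesssim\|g\|_{H^{d/2}}^2\lesssim h^{-d}\lesssim m^{3/2}.
$$
By the Funk–Hecke formula, the inner product of $\psi$ with the $r$-th augmented feature is $g(w_r(0)/\|w_r(0)\|)=0$. Also $\psi$ is orthogonal to every ReLU, because $\Pi$ annihilates ReLUs. Thus, for every $\theta$,
$$
|\langle\psi,f(\theta,\cdot)-f^*\rangle|=|s_3|^{-1}\langle g,f^*\rangle\gtrsim1 .
$$
The Cauchy–Schwarz inequality proves (a).

**Part (b).** *Step 1: a reference model.* Train only the augmented feature by GD. Denote the weights by $b_t^\circ$, the functions by $f_t^\circ$, the residuals by $u_t^\circ$, and the errors of the corresponding population GD by $\bar e_t^\circ$. This linear model does not depend on $\kappa$.

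The proof of Theorem 4.5 applies to it, with $K^{(0)}$ in place of $K$, with $\omega=M/\sqrt m$, and with $p_t=0$. For part (a) of that proof, note that $\bar e_t^\circ$ is a constant plus an odd function. On the degrees $0,1,3,5,\dots$ the eigenvalues of $K^{(0)}$ are decreasing, and on the range of $\Pi$ they equal those of $K$.

Put $g_t=\Pi\bar e_t^\circ$. We obtain $\|g_t\|\ge\frac12e^{-\lambda t}\|f^*\|$ w.h.p. and, uniformly in $t\le M$,
$$
\Pi(f_t^\circ-f^*)=g_t+\Pi z_t+O_P(n^{-1/2}),\qquad\|\Pi_{\le1}f_t^\circ\|=O_P\Big(\frac{M^2}{\sqrt m}+\frac M{\sqrt n}\Big). \tag{11}
$$

Let $\vartheta_t=\theta_t-(0,b_t^\circ)$ and $F_t=f(\vartheta_t,\cdot)=f_t-f_t^\circ$. It remains to show that $\max_{t\le M}\|\Pi F_t\|=O_P(n^{-1/2})$. Since $J$ does not depend on $b$,
$$
\vartheta_{t+1}=\vartheta_t-\eta P_n[F_tJ(\vartheta_t,\cdot)]-\eta E_t. \tag{12}
$$
Here $E_t$ is $\frac1n\sum_iu_{t,i}^\circ J(\vartheta_t,x_i)$ with its $b$-coordinates set to zero.

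*Step 2: the forcing term is small.* Let $\mathcal D$ consist of the functions $\mathbf 1\{w^\top x\ge0\}$ and $\mathbf 1\{w^\top x\ge0\}v^\top x$ with $\|v\|\le1$. By Lemma A.1(a), uniformly in $\phi,\phi'\in\mathcal D$,
$$
|(P_n-P)(\phi\phi')|+|(P_n-P)(\phi f^*)|+\Big|\frac1n\sum_i\varepsilon_i\phi(x_i)\Big|=O_P(n^{-1/2}). \tag{13}
$$
By (5), every $f(\theta,\cdot)$ is a signed mixture of elements of $\mathcal D$ with total mass at most $\sqrt2\|\theta-\theta_0\|$. For $f_t^\circ$ this mass is $O_P(M)$.

The function $\phi=\mathbf 1\{w^\top x\ge0\}v^\top x$ is linear plus even, while $f_t^\circ-f^*$ is constant plus odd. So $|P[(f_t^\circ-f^*)\phi]|\le\|\Pi_{\le1}f_t^\circ\|$. Put
$$
\xi=M^3(m^{-1/2}+n^{-1/2}).
$$
By (11) and (13), w.h.p. each of the $m$ blocks of every $E_t$ has norm at most $\xi/\sqrt m$. In particular $\|E_t\|\le\xi$.

*Step 3: the weights move little at every scale.* We claim that $V=\max_{t\le M}\|\vartheta_t-\theta_0\|$ is $O_P(M^4\xi)$.

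Suppose first that $\kappa\sqrt m\le M^4\xi$. The network is positively homogeneous in its parameters, so $\langle J(\vartheta_t,x),\vartheta_t\rangle=F_t(x)$. Hence
$$
\big\|\vartheta_t-\eta P_n[F_tJ(\vartheta_t,\cdot)]\big\|^2\le\|\vartheta_t\|^2-2\eta(1-\eta)\|F_t\|_n^2\le\|\vartheta_t\|^2 .
$$
By (12), $V\le2\|\theta_0\|+M\xi$. Since $\|\theta_0\|=O_P(\kappa\sqrt m)$, the claim follows.

Suppose next that $\kappa\sqrt m>M^4\xi$. Take $\rho=3M^2\xi/\sqrt m$. Then (3) holds with $\omega=o_P(1/M)$. While the trajectory stays in $B_\rho$, (5) and (12) give
$$
\|F_{t+1}\|_n\le(1+4\omega)\|F_t\|_n+\sqrt2\,\xi .
$$
Since $F_0=0$, this yields $\|F_t\|_n\le2M\xi$. Each neuron then moves by at most $3M\xi/\sqrt m$ per step. By induction the trajectory stays in $B_\rho$ up to time $M$, and $V\le4M^2\xi$.

*Step 4: the effect on the odd degrees is of second order.* Only the augmented feature contributes to $\Pi F_t$. Let $\hat K^{(0)}$ be its finite-width kernel. By (12),
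$$
\Pi F_{t+1}=\Pi F_t-\eta\,\Pi\int F_t(x)\hat K^{(0)}(\cdot,x)\,dP_n(x).
$$
For each value of its first argument, $\hat K^{(0)}$ is a mixture of elements of $\mathcal D$ with mass at most one. By (13), replacing $P_n$ with $P$ costs $O_P(V/\sqrt n)$. Replacing $\hat K^{(0)}$ with $K^{(0)}$ then costs $O_P(V/\sqrt m)$. After both replacements the right side is $A\Pi F_t$. Since $\|A\|\le1$ and $m\ge n^{3/5}$,
$$
\max_{t\le M}\|\Pi F_t\|=O_P\big(M^8(m^{-1}+n^{-1})\big)=o_P(n^{-1/2}).\qquad∎
$$
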